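# Hedging versus Occam's Razor in Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore and Hutter bounded the test error of the simplest consistent classifier by the Kolmogorov complexity of the target, for all targets at once. We give a classifier that hedges between hypotheses and has a strictly smaller complexity coefficient at every sampling rate. On most compressible targets the coefficient improves by a factor of more than 2.7. For a fixed target, a randomised version improves the transductive Occam bound at every confidence level. A matching lower bound determines the optimal trade-off between complexity, confidence and mistakes up to an additive logarithmic term. This holds both with and without label noise.

**Keywords.** Transductive learning; Kolmogorov complexity; Occam's razor; minimax bounds.

## 1 Introduction

According to the No Free Lunch theorems, training data is useless when all labellings are equally likely. Lattimore and Hutter [LH11] showed that a preference for low Kolmogorov complexity is enough to escape this conclusion. Their classifier selects the simplest labelling that fits the data, and a single Martin-Löf random training set makes it accurate on every compressible problem.

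This leaves open how many mistakes must be paid for each bit of complexity. Later work has applied complexity bounds to neural networks [GFRW24] and has developed the online theory of universal induction [BK26, EHS26]. For the offline problem, to our knowledge, the optimal trade-off has not been determined even for finite hypothesis classes.

We replace the selection of one hypothesis by the minimisation of a weighted exponential loss, and prove three results.

1. One inequality controls the mistakes on all targets, for every training set. It improves the main bound of [LH11] in its original setting (Theorem 6).
2. For a fixed target and sampled training data, we improve the Occam bound for every complexity, confidence level and sampling rate. The result also allows noisy labels, a case left open in [LH11] (Theorem 8).
3. The resulting trade-off is optimal among all algorithms, including its constants (Theorem 9).

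Section 2 fixes notation and Section 3 reviews the known bounds. The classifier and its analysis are in Section 4, and the lower bounds are in Section 5. Two calculations are deferred to the appendix.

## 2 Preliminaries

**Strings.** Let $\mathbb B=\{0,1\}$. Logarithms are to base 2, $H$ is binary entropy and $D$ is relative entropy. The feature set $X=\{x_1,\dots,x_n\}$ is known to the learner. We identify a problem $f:X\to\mathbb B$ with its string of labels in $\mathbb B^n$. For $w:\mathbb B^n\to[0,\infty)$, write $|w|=\sum_g w(g)$.

**Classification.** Fix a sampling rate $\theta\in(0,1)$ and a noise rate $\nu\in[0,1/2)$, and put
$$\lambda:=\log\frac1{1-\theta}.$$
A training set is a string $\chi\in\mathbb B^n$ whose ones mark the training points. Its Bernoulli($\theta$) probability is $\mu(\chi)$.

**Definition 1 (Data).** The data is a string $o\in\{0,1,*\}^n$, where $*$ marks a test point. Sampled data has law $P(o\mid f)=\prod_iP(o_i\mid f_i)$, where
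$$P(*\mid y)=1-\theta,\qquad P(y\mid y)=\theta(1-\nu),\qquad P(1-y\mid y)=\theta\nu .$$
When $\nu=0$, we write $f|_\chi$ for the data determined by $f$ and $\chi$.

**Definition 2 (Mistakes).** An algorithm $A$ maps data to a labelling in $\mathbb B^n$. Its number of mistakes is
$$\operatorname{err}_A(f,o):=\Delta_o(A(o),f),\qquad \Delta_o(z,f):=\#\{i:o_i=*,\ z_i\ne f_i\}.$$
A randomised algorithm is a probability distribution over such maps.

The setting of [LH11] is $\nu=0$, and the loss used there is $\operatorname{err}_A$ divided by the number of test points.

**Complexity.** Let $\mathbf M(\cdot\,;X)$ be the Solomonoff prior with a self-delimiting code of $X$ as side information, and let $KM(f;X)=-\log\mathbf M(f;X)$. We use two standard facts [LV08].

- (M1) $\mathbf M$ is positive and lower semicomputable, and $\sum_{y\in\mathbb B^n}\mathbf M(y;X)\le1$.
- (M2) If $Q\ge0$ is lower semicomputable and $\sum_{y\in\mathbb B^{|X|}}Q(y;X)\le1$ for every $X$, then $Q(y;X)\le2^c\,\mathbf M(y;X)$ for a constant $c$ independent of $y$ and $X$.

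**Definition 3 (Deficiency).** The randomness deficiency of a training set is
$$d(\chi):=\log\frac{\mathbf M(\chi;X)}{\mu(\chi)}.$$

By (M1) and Markov's inequality, a sampled training set has $d(\chi)\le\log(1/\delta)$ with probability at least $1-\delta$. If $\theta$ is computable and $\omega$ is Martin-Löf random for $\mu$, then
$$d(\omega_{1:n})\le KM(X)+c_\omega\quad\text{for every }X.\tag{1}$$
Indeed, $\sum_X\mathbf M(X)\mathbf M(\cdot\,;X)$ is a lower semicomputable semimeasure, so it is $O(\mathbf M(\cdot))$. The Levin–Schnorr theorem gives $\mathbf M(\omega_{1:n})=O(\mu(\omega_{1:n}))$, and (1) follows.

## 3 Occam bounds

In this section $\nu=0$, and $A^*$ is the algorithm that returns a consistent labelling of least complexity.

**All targets at once.** For a Martin-Löf random training sequence, the main theorem of [LH11] gives
$$\operatorname{err}_{A^*}(f,f|_\chi)\le\frac{2KM(f;X)+KM(X)+c}{\lambda}\quad\text{for all }f,\tag{2}$$
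up to the difference between $\theta$ and the observed training frequency. A variant replaces $KM(X)$ by $O(\log n)$. Their statement also asks that the number of training points stay within a constant of $\theta n$. The law of the iterated logarithm rules this out for random sequences, and we will not need it.

**A fixed target.** At most $2^{KM(f;X)}$ labellings are as simple as $f$, and one at distance $j$ from $f$ fits sampled data with probability $2^{-\lambda j}$. Hence, with probability at least $1-\delta$,
$$\operatorname{err}_{A^*}(f,o)\le\frac{KM(f;X)+\log(1/\delta)}{\lambda}.\tag{3}$$
This is the Occam bound [BEHW87]. Its transductive forms for training sets of fixed size are developed in [BL03, DEM04]. More recent results for VC classes [Han16, TL16, Yan26] concern rates up to constant or logarithmic factors.

**Online algorithms.** Given $N$ experts, one of them perfect, a randomised forecaster can keep its expected number of mistakes at most $\frac12\log N$ [CFH+97, BP19]. Run it through $X$, updating only at training points. Its prediction at $x_i$ is independent of $\chi_i$, so it makes at most $\frac{1-\theta}{2\theta}\log N$ test mistakes in expectation. Martingale arguments as in [CCG04] retain this leading term at fixed confidence. This constant is therefore already known for randomised prediction of a fixed noiseless target. It will be one endpoint of our trade-off.

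## 4 Complexity-based hedging

The classifier has a parameter $s>0$. Set $\sigma=1/(1+s)$ and $Z=\nu^\sigma+(1-\nu)^\sigma$, and define
$$\tau:=\theta\,2^{-s}Z^{1+s},\qquad b:=2\Big(\frac{1-\tau}{1-\theta}\Big)^{\sigma}-1,\qquad \eta_s:=(1+s)\log b.\tag{4}$$
Strict concavity gives $Z<2^{1-\sigma}$, so $\tau<\theta$, $b>1$ and $\eta_s>0$. Without noise, $\tau=\theta2^{-s}$.

**Definition 4 (Hedging classifier).** For weights $w:\mathbb B^n\to[0,\infty)$, let
$$\Gamma_w(o):=\min_{z\in\mathbb B^n}\ \sum_{g\in\mathbb B^n}w(g)\,P(o\mid g)^\sigma\,b^{\Delta_o(z,g)}.$$
The algorithm $A_{s,w}$ returns the first minimiser $z$. We write $A_s$ when $w=\mathbf M(\cdot\,;X)$.

**Example 5.** Suppose $\nu=0$ and only two hypotheses of positive weight fit the data. Let them have equal weight and differ at $2r$ test points. Selecting either one risks $2r$ mistakes. The hedging classifier minimises $b^j+b^{2r-j}$, so it makes $r$ mistakes whichever is true.

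**Theorem 6.** *Let $\nu=0$ and let $\theta$ and $s$ be computable. There is a constant $c$ such that the following hold for every $X$ and every training set $\chi$, where $\operatorname{err}(f):=\operatorname{err}_{A_s}(f,f|_\chi)$.*

1. *The mistakes satisfy*
$$\sum_{f\in\mathbb B^n}2^{\,\eta_s\operatorname{err}(f)-(1+s)KM(f;X)}\le2^{\,d(\chi)+c}.$$
2. *For every $f$,*
$$\operatorname{err}(f)\le\frac{(1+s)KM(f;X)+d(\chi)+c}{\eta_s}.$$
3. *For every $j\ge0$, the problems that violate*
$$\operatorname{err}(f)\le\frac{s\,KM(f;X)+d(\chi)+c+j}{\eta_s}$$
*have total weight at most $2^{-j}$ under $\mathbf M(\cdot\,;X)$. At most $2^{k-j}$ of them have $KM(f;X)\le k$.*

We first compare this with (2), using the calculations in Lemma 12.

1. We have $\eta_1>\lambda$ for every $\theta$. By (1), part 2 with $s=1$ has the numerator of (2) and a strictly larger denominator, on every Martin-Löf random training sequence.
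2. Optimising $s$ replaces the coefficient 2 in (2) by anything above $C(\theta):=\inf_s(1+s)\lambda/\eta_s$. Taking $s=3/2$ gives $C(\theta)<1.94$ for small $\theta$, and $s=1$ gives $C(1/2)<1.87$. As $\theta\to1$ we have $C(\theta)\le1+o(1)$.
3. The gain is larger for most problems. For $k\le n$ there are at least $2^{k-O(\log k)}$ problems of complexity at most $k$. Suppose $d(\chi)\le o(k)$, and apply part 3 with $j=\sqrt k$ and $s$ small in terms of $\varepsilon$. All but a vanishing fraction of these problems then satisfy
$$\operatorname{err}(f)\le(1+\varepsilon)\frac{1-\theta}{2\theta}\,k,$$
which is a loss of about $k/(2\theta n)$. The coefficient in (2) exceeds $\frac{1-\theta}{2\theta}$ by a factor of at least $4\ln2\approx2.77$.

The proof rests on the following inequality, which holds for every noise rate.

**Lemma 7.** *For every $w:\mathbb B^n\to[0,\infty)$,*
$$\sum_{o\in\{0,1,*\}^n}\Gamma_w(o)^{1+s}\le|w|^{1+s}.$$

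*Proof.* We use induction on $n$. There is equality if $n=0$ or $w=0$. Otherwise let $w_y(g)=w(yg)$ for $y\in\mathbb B$ and $g\in\mathbb B^{n-1}$. By symmetry between the labels, assume that $\alpha:=|w_1|/|w|\le1/2$.

If the first symbol of the data is $y\in\mathbb B$, then
$$\Gamma_w(yo')=\Gamma_{w'}(o'),\qquad w'=P(y\mid0)^\sigma w_0+P(y\mid1)^\sigma w_1.$$
If it is $*$, restricting the minimum to $z_1=0$ gives
$$\Gamma_w(*o')\le\Gamma_{w'}(o'),\qquad w'=(1-\theta)^\sigma(w_0+b\,w_1).$$
Apply the induction hypothesis to each of these three weight functions. This gives $\sum_o\Gamma_w(o)^{1+s}\le|w|^{1+s}\phi(\alpha)$, where
$$\begin{aligned}\phi(\alpha)={}&\theta\big[(1-\nu)^\sigma(1-\alpha)+\nu^\sigma\alpha\big]^{1+s}+\theta\big[\nu^\sigma(1-\alpha)+(1-\nu)^\sigma\alpha\big]^{1+s}\\&+(1-\theta)\big[1-\alpha+b\alpha\big]^{1+s}.\end{aligned}$$
Each bracket is nonnegative and affine in $\alpha$, so $\phi$ is convex. At the endpoints, using (4),
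$$\phi(0)=\theta(1-\nu)+\theta\nu+(1-\theta)=1,$$
$$\phi(1/2)=2\theta\Big(\frac Z2\Big)^{1+s}+(1-\theta)\Big(\frac{1+b}2\Big)^{1+s}=\tau+(1-\tau)=1.$$
Hence $\phi\le1$ on $[0,1/2]$. ∎

The induction amounts to a weighted vote in which outvoted hypotheses gain weight at each test point. Chase and Mehalel [CM24] use a related boost for deterministic apple tasting. The powers $\sigma$ and $1+s$ come from channel coding [Gal65, Ari96], and $\log(\theta/\tau)$ is Gallager's function $E_0(s)$ for the binary symmetric channel.

*Proof of Theorem 6.* Let $w=\mathbf M(\cdot\,;X)$. Define $Q(\chi;X)$ as the sum of $\Gamma_w(o)^{1+s}$ over the data strings $o$ whose training set is $\chi$. Lemma 7 and (M1) give $\sum_\chi Q(\chi;X)\le1$.

The function $Q$ is built from values of $\mathbf M$ by finite sums, finite minima, a computable positive power, and multiplication by computable nonnegative constants. It is therefore lower semicomputable, even though the minimisers need not be computable. By (M2),
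$$Q(\chi;X)\le2^c\,\mathbf M(\chi;X)=2^{\,d(\chi)+c}\mu(\chi).$$

For $o$ with training set $\chi$, the probability $P(o\mid f)$ equals $\mu(\chi)$ if $f|_\chi=o$ and is zero otherwise. Since $A_s$ attains the minimum in $\Gamma_w(o)$,
$$Q(\chi;X)=\mu(\chi)\sum_o\Big(\sum_{f:\,f|_\chi=o}w(f)\,b^{\operatorname{err}(f)}\Big)^{1+s}\ge\mu(\chi)\sum_fw(f)^{1+s}\,2^{\,\eta_s\operatorname{err}(f)}.$$
The two displays prove part 1. Keeping a single term gives part 2. A problem that violates the bound in part 3 contributes more than $w(f)2^{\,d(\chi)+c+j}$ to the sum, so these problems have total weight at most $2^{-j}$. Each one of complexity at most $k$ has weight at least $2^{-k}$, which gives the count. ∎

With sampled data, randomising the classifier removes the exceptional problems in part 3. The next result holds for any prior and any noise rate, and has no additive constant.

**Theorem 8.** *Let $s>0$ and $|w|\le1$. There is a randomised algorithm $R_s$ such that every $f$ with $w(f)>0$ satisfies*
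$$\mathbb E\,2^{\,\eta_s\operatorname{err}_{R_s}(f,o)}\le w(f)^{-s}.$$
*The expectation is over $o\sim P(\cdot\mid f)$ and the algorithm. In particular, for $w=\mathbf M(\cdot\,;X)$, every $f$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{err}_{R_s}(f,o)\le\frac{s\,KM(f;X)+\log(1/\delta)}{\eta_s}.\tag{5}$$

Lemma 12 again supplies the comparisons.

1. For $\nu=0$ and $s=1$, the bound (5) is strictly smaller than (3) for every $f$, $\delta$ and $\theta$. This gain is slight when $\theta$ is small.
2. Larger gains occur when one term dominates. For $\nu=0$, letting $s\to0$ improves the complexity coefficient in (3) by a factor of at least $2\ln2$. Letting $s\to\infty$ halves the confidence coefficient.
3. With noise, the complexity coefficient tends to $\frac{1-\theta}{2\theta(1-H(\nu))}$ as $s\to0$.
4. Suppose the training set is uniform among sets of size $m$, where $0<m<n$. Take $\theta=m/n$ and condition on the size, an event of probability at least $1/(n+1)$. Then (5) holds with $\log(n+1)$ added to the numerator.

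*Proof.* Consider the finite zero-sum game in which the learner picks a deterministic $A$, the opponent picks $f$, and the learner pays
$$G(A,f):=w(f)^s\sum_oP(o\mid f)\,2^{\,\eta_s\operatorname{err}_A(f,o)}.$$
Given a mixed strategy $q$ of the opponent, put $v(f)=q(f)^\sigma w(f)^{1-\sigma}$. Then $v^{1+s}=q\,w^s$, and $|v|\le1$ by Hölder's inequality. For the reply $A=A_{s,v}$, Lemma 7 gives
$$\sum_fq(f)G(A,f)=\sum_o\sum_f\Big(v(f)P(o\mid f)^\sigma b^{\operatorname{err}_A(f,o)}\Big)^{1+s}\le\sum_o\Gamma_v(o)^{1+s}\le1.$$
By von Neumann's minimax theorem, some mixed strategy $R_s$ pays at most 1 against every $f$. This is the first claim, and (5) follows from Markov's inequality. ∎

## 5 Lower bounds

For $k,h>0$, define
$$\Phi(k,h):=\inf_{s>0}\frac{sk+h}{\eta_s}.$$
Mistakes are integers, so a value of $s$ close enough to the infimum gives the following consequence of Theorem 8. On each problem of complexity at most $k$, the algorithm makes at most $\Phi(k,h)$ mistakes with probability at least $1-2^{-h}$. With uniform weights, the same holds for any known class of at most $2^k$ problems. Note that $\Phi(tk,th)=t\Phi(k,h)$.

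The next theorem shows that both statements are optimal, for every ratio of $h$ to $k$.

**Theorem 9.** *Fix $\theta$, $\nu$ and $k,h>0$. There is a constant $C_1$ such that, for all large $t$ and every $X$ with $n\ge C_1t$, some class $F\subseteq\mathbb B^n$ has the following properties.*

1. *$|F|\le2^{tk}$, and $KM(f;X)\le tk$ for all $f\in F$.*
2. *For every randomised algorithm $A$, even one that knows $F$, there is an $f\in F$ with*
$$\Pr\big[\operatorname{err}_A(f,o)\ge t\,\Phi(k,h)-C_1\log t\big]>2^{-th}.$$

The class comes from a random covering argument of the kind used in rate-distortion theory [CK11].

**Lemma 10.** *Let $r_1,\dots,r_4$ be nonnegative integers with sum $r\ge1$. Put*
$$m=r_1+r_2,\qquad V=\binom m{r_2}\binom{r-m}{r_4},\qquad N=\frac{3r\,2^r}{V}.$$
*There is a set $F\subseteq\mathbb B^r$ of size at most $N$ with the following property. For every $o\in\{0,1,*\}^r$ with $m$ labels and every $z\in\mathbb B^r$, some $f\in F$ disagrees with exactly $r_2$ labels of $o$ and has $\Delta_o(z,f)=r_4$. After padding with zeros to any length $n\ge r$, each $f\in F$ has $KM(f;X)\le\log N+O(\log r)$.*

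*Proof.* Draw $\lceil2r2^r/V\rceil\le N$ strings independently and uniformly. Each works for a given pair $(o,z)$ with probability $V2^{-r}$, so they all fail with probability at most $\exp(-2r)$. Only the test coordinates of $z$ matter, which leaves at most $4^r$ pairs. Since $4^r\exp(-2r)<1$, a suitable $F$ exists.

Take the first suitable $F$ found by exhaustive search. A program that prints a member followed by zeros needs only $r_1,\dots,r_4$ and the index of that member. ∎

*Proof of Theorem 9.* Let
$$\pi=\Big(\theta(1-\nu),\ \theta\nu,\ \frac{1-\theta}2,\ \frac{1-\theta}2\Big).$$
For a probability vector $p=(p_1,\dots,p_4)$, let $\bar p$ be obtained by averaging its first two entries and averaging its last two. Lemma 13 provides $p$ and $a>0$ with
$$aD(p\|\bar p)=k,\qquad aD(p\|\pi)=h,\qquad ap_4\ge\Phi(k,h).\tag{6}$$

Put $r=\lfloor at-C_0\log t\rfloor$, where $C_0$ is a large constant. Let $r_i=\lfloor rp_i\rfloor$ for $i=2,3,4$, and let $r_1$ be the remainder. If $\nu=0$ then $p_2=r_2=0$, and we read $0^0$ as 1. Take $F$ from Lemma 10 and pad it with zeros. Stirling's formula gives
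$$\log N=rD(p\|\bar p)+O(\log r).$$
By (6), part 1 holds once $C_0$ is large enough.

Now fix a deterministic algorithm and draw $f$ uniformly from $F$. The data outside the first $r$ coordinates is independent of $f$ and of the data inside them, so we may condition on it. On the first $r$ coordinates there are $\binom rm2^m$ data strings with $m$ labels. For each such $o$, apply Lemma 10 to the algorithm's prediction. We obtain an $f\in F$ on which the algorithm makes at least $r_4$ mistakes, and for which
$$P(o\mid f)=2^{r-m}\prod_i\pi_i^{r_i}.$$
Summing over these disjoint events gives
$$\Pr[\operatorname{err}\ge r_4]\ge\frac{2^r}{N}\binom rm\prod_i\pi_i^{r_i}=\frac1{3r}\binom r{r_1,r_2,r_3,r_4}\prod_i\pi_i^{r_i}=2^{-rD(p\|\pi)-O(\log r)}.$$
By (6), this exceeds $2^{-th}$ when $C_0$ is large enough.

The estimate is the same for all deterministic algorithms, so it also holds for a randomised one. It holds on average over $F$, and hence for some $f\in F$. Finally, $r_4\ge t\,\Phi(k,h)-O(\log t)$ by (6). ∎

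There are also lower bounds on each individual random training sequence.

**Proposition 11.** *Let $\nu=0$, let $\theta$ be computable, and let $\omega$ be Martin-Löf random for $\mu$. Take $X=\mathbb B^{t^2}$ and $\chi=\omega_{1:n}$. For large $t$, every deterministic algorithm $A$ satisfies the following.*

1. *It makes at least $(1-\theta-o(1))t/2$ mistakes on each problem in a set of total Solomonoff weight at least $t^{-O(1)}$, all of whose members have complexity at most $(\theta+o(1))t$.*
2. *There is a problem $g$ with $KM(g;X)\le\lambda t+O(\log t)$ such that the mistakes of $A$ on $g$ and on $0^n$ sum to at least $t$.*

Here $d(\chi)\le O(\log t)$ by (1). Taking $j=\sqrt t$, no bound of the form in Theorem 6(3) can have a complexity coefficient below $\frac{1-\theta}{2\theta}$, whatever its other constants. Likewise, no bound of the form in Theorem 6(2) can have one below $1/\lambda$. So part 3 is optimal as $s\to0$, and the optimised coefficient in part 2 is asymptotically optimal as $\theta\to1$.

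*Proof.* The number of ones in $\omega_{1:t}$ is $m=(\theta+o(1))t$. Apply Lemma 10 with $r=t$, $r_1=m$, $r_2=0$ and $r_4=\lceil(t-m)/2\rceil$. Then $\log N\le m+O(\log t)$. For each labelling of these $m$ training points, with all later labels zero, the lemma gives a consistent problem on which $A$ makes at least $r_4$ mistakes. These $2^m$ problems are distinct, and each has weight at least $2^{-m}t^{-O(1)}$. This proves part 1.

For part 2, compute an integer $J_t$ between $t2^{\lambda t}$ and $2t2^{\lambda t}$. Cut the training sequence into blocks of length $t$. The event that none of the first $J_t$ blocks is all zero has probability at most $\exp(-t)$. These events are uniformly effectively open and have summable probabilities, so $\omega$ lies in only finitely many of them [LV08].

For large $t$, let $g$ be the indicator of such an all-zero block, which lies within the first $n$ positions. It is described by $t$ and the block's index. The problems $g$ and $0^n$ produce the same data and differ at $t$ test points, so at each of those points $A$ is wrong for one of them. ∎

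## 6 Discussion

**Summary.** Hedging improves both the bound of Lattimore and Hutter and the Occam bound. For complexity $k$ and failure probability $2^{-h}$, the minimax number of mistakes is $\Phi(k,h)$, up to an additive logarithmic term as $k$ and $h$ grow in any fixed proportion. The Solomonoff prior achieves this without being told a hypothesis class, and knowing a class of size $2^k$ does not help in the worst case.

Two questions remain. For all targets on a single random training set, we only locate the best coefficient between $1/\lambda$ and $C(\theta)/\lambda$. Also, the best $s$ depends on $h/k$, and we have not shown that one algorithm attains the whole curve $\Phi$.

**Assumptions.** Labels are binary, and the sampling and noise rates are known. With the Solomonoff prior our classifiers depend on incomputable quantities, as $A^*$ does. Lemma 7 and Theorem 8 hold for arbitrary weights, so they also apply when complexity is replaced by the length of any prefix code, including a computable one.

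## A Technical proofs

**Lemma 12 (Constants).** *As $s\to0$,*
$$\frac s{\eta_s}\to\frac{1-\theta}{2\theta(1-H(\nu))}.$$
*If $\nu=0$, the following also hold.*

1. *$\eta_1>\lambda$ and $\frac{1-\theta}{2\theta}\le\frac1{2\lambda\ln2}$.*
2. *$\eta_s\to2\lambda$ as $s\to\infty$.*
3. *For fixed $s$, the ratio $\eta_s/\lambda$ tends to $2(1-2^{-s})$ as $\theta\to0$, and to 1 as $\theta\to1$.*

*Proof.* Differentiating at $s=0$ gives $\log(\tau/\theta)=-s(1-H(\nu))+O(s^2)$. Hence
$$b=1+\frac{2\theta(1-H(\nu))\ln2}{1-\theta}\,s+O(s^2),$$
which gives the first limit.

Let $\nu=0$. For $s=1$, strict concavity of the square root gives
$$b\sqrt{1-\theta}=2\sqrt{1-\theta/2}-\sqrt{1-\theta}>1,$$
so $\eta_1=2\log b>\lambda$. The other inequality in part 1 is $\ln\frac1{1-\theta}\le\frac\theta{1-\theta}$.

As $s\to\infty$ we have $\tau\to0$ and $b=1+2\sigma\lambda\ln2+o(\sigma)$, which proves part 2. For fixed $s$, we have $b=1+2\sigma(1-2^{-s})\theta+O(\theta^2)$ as $\theta\to0$, and $\log b=\sigma\lambda+O(1)$ as $\theta\to1$. These give part 3. ∎

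**Lemma 13 (Extremal frequencies).** *For all $k,h>0$ there are a probability vector $p$ and a number $a>0$ satisfying (6).*

*Proof.* For $s>0$, use the quantities in (4) to define
$$p=\Big(\frac{\tau(1-\nu)^\sigma}Z,\ \frac{\tau\nu^\sigma}Z,\ \frac{1-\tau}{1+b},\ \frac{(1-\tau)b}{1+b}\Big),\qquad\text{so that}\quad\bar p=\Big(\frac\tau2,\frac\tau2,\frac{1-\tau}2,\frac{1-\tau}2\Big).$$
Write $k_s=D(p\|\bar p)$ and $h_s=D(p\|\pi)$. Substituting (4) shows that
$$p_i^{1+s}=\pi_i\,\bar p_i^{\,s}\quad(i=1,2,3),\qquad p_4^{1+s}=b^{1+s}\,\pi_4\,\bar p_4^{\,s}.$$
Therefore
$$sk_s+h_s=\sum_{i:\,p_i>0}p_i\log\frac{p_i^{1+s}}{\pi_i\,\bar p_i^{\,s}}=\eta_s\,p_4.\tag{7}$$

Both $k_s$ and $h_s$ are continuous in $s$, and $k_s>0$ because $b>1$. As $s\to0$ we have $p\to\pi$, so $h_s\to0$ while $k_s\to\theta(1-H(\nu))>0$.

As $s\to\infty$ we have $b\to1$ and
$$\tau=2\theta(Z/2)^{1/\sigma}\to2\theta\sqrt{\nu(1-\nu)}<\theta.$$
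Thus $p_1+p_2$ stays away from $\pi_1+\pi_2$, and $h_s$ stays away from zero. Moreover $p_4/p_3\to1$, and either $\tau\to0$ (if $\nu=0$) or $p_1/p_2\to1$ (if $\nu>0$). Hence $k_s\to0$.

It follows that $h_s/k_s$ takes every positive value. Choose $s$ with $h_s/k_s=h/k$, and put $a=k/k_s$. The two equalities in (6) then hold, and (7) gives $ap_4=(sk+h)/\eta_s\ge\Phi(k,h)$. ∎

## References

[Ari96] E. Arıkan. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inform. Theory* 42, 1996.

[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Inform. Process. Lett.* 24, 1987.

[BK26] B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.

[BL03] A. Blum and J. Langford. PAC-MDL bounds. *COLT*, 2003.

[BP19] S. Brânzei and Y. Peres. Online learning with an almost perfect expert. *PNAS* 116, 2019. arXiv:1807.11169.

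[CCG04] N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inform. Theory* 50, 2004.

[CFH+97] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire and M. Warmuth. How to use expert advice. *J. ACM* 44, 1997.

[CK11] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. 2nd ed., Cambridge University Press, 2011.

[CM24] Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.

[DEM04] P. Derbeko, R. El-Yaniv and R. Meir. Explicit learning curves for transduction and application to clustering and compression algorithms. *JAIR* 22, 2004.

[EHS26] A. Ebtekar, M. Hutter and D. J. Sutherland. Understanding generalization requires universal induction. arXiv:2609.34458, 2026.

[Gal65] R. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory* 11, 1965.

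[GFRW24] M. Goldblum, M. Finzi, K. Rowan and A. G. Wilson. The no free lunch theorem, Kolmogorov complexity, and the role of inductive biases in machine learning. *ICML*, 2024.

[Han16] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR* 17, 2016.

[LH11] T. Lattimore and M. Hutter. No free lunch versus Occam's razor in supervised learning. arXiv:1111.3846, 2011.

[LV08] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. 3rd ed., Springer, 2008.

[TL16] I. Tolstikhin and D. Lopez-Paz. Minimax lower bounds for realizable transductive classification. arXiv:1602.03027, 2016.

[Yan26] Y. Yang. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459, 2026.
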